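# On Solvable Loads for Hemivariational Inequalities without Clarke's Derivative

Claude

*Autonomous unpublished manuscript*

A hemivariational inequality on $\mathbb R^n$, governed by a strongly monotone $C^1$ operator $A$ and a Lipschitz superpotential, is solvable for every load when it is formulated with Clarke's derivative. We determine how much of this remains true for the Michel–Penot derivative when $n\ge3$. As the Lipschitz constant tends to zero, the infimum of the measure of the solvable loads in a bounded open set $W$ tends to $\int_{A^{-1}(W)}\det (DA)_s$, where $(DA)_s$ is the symmetric part of the derivative. Hence solvability for almost every load, for all superpotentials, forces $A$ to be a gradient. For linear $A$, the least density of solvable loads over all Lipschitz superpotentials is exactly $\det A_s/\det A$. The superpotentials in our examples are differentiable everywhere.

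*Keywords:* Hemivariational inequality, Michel–Penot derivative, nonpotential operator, range of a gradient.

*2020 Mathematics Subject Classification:* 47J20, 49J52, 26B05

## 1. Introduction

Let $A:\mathbb R^n\to\mathbb R^n$ be strongly monotone and of class $C^1$, let $J:\mathbb R^n\to\mathbb R$ be Lipschitz, and let $f\in\mathbb R^n$ be a given *load*. The hemivariational inequality with these data is

$$(HVI)\qquad\text{find }\bar u\text{ such that }\langle A\bar u-f,v-\bar u\rangle+J^0(\bar u;v-\bar u)\ge0,\text{ for every }v\in\mathbb R^n,$$

where $J^0$ is Clarke's directional derivative. It has a solution for every $f$ (see [8]). This is also a case of the existence theorem of Inoan and Kolumbán [5, Theorem 4.1], obtained with $T(w,u)=\{Au-f\}$, $\varphi=0$ and no constraints.

Clarke's derivative loses information even for everywhere differentiable functions (see [1]). For such a function, $(HVI)$ is only a relaxation of the equation $A\bar u+\nabla J(\bar u)=f$. The Michel–Penot derivative [7],

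$$J^\diamond(u;h)=\sup_{k\in\mathbb R^n}\limsup_{t\downarrow0}\frac{J(u+tk+th)-J(u+tk)}t,$$

is sublinear in $h$, does not exceed $J^0(u;h)$, and equals $\langle\nabla J(u),h\rangle$ wherever $J$ is differentiable. It leads to the sharper problem

$$(P)\qquad\text{find }\bar u\text{ such that }\langle A\bar u-f,v-\bar u\rangle+J^\diamond(\bar u;v-\bar u)\ge0,\text{ for every }v\in\mathbb R^n.$$

We denote by $\mathcal L(J)$ the set of loads for which $(P)$ has a solution.

The approach of [5] suggests trying to improve $(HVI)$ to $(P)$. Its abstract result [5, Theorem 3.3] replaces upper semicontinuity, which $J^\diamond$ lacks, by the weaker hypotheses (H8) and (H9). The trifunction

$$(u,v,w)\mapsto\langle Au-f,v-u\rangle+J^\diamond(u;v-u)$$

satisfies all the other hypotheses of that theorem. Moreover, when $A$ is a gradient, minimizing the energy solves $(P)$ for every load.

For $n\ge3$ we find the exact extent of this improvement in terms of measure. Write $N_s=(N+N^T)/2$. A bounded open set $W$ of loads has measure $\int_{A^{-1}(W)}\det DA$. We prove that the part of this measure which is guaranteed to be solvable, as the Lipschitz constant of $J$ tends to zero, is

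$$\mu(W)=\int_{A^{-1}(W)}\det (DA(u))_s\,du. \tag{1}$$

For linear $A$, we obtain the sharp density $\det A_s/\det A$ with no smallness condition on $J$.

**Example 1.1.** Let $A(x,y,z)=(x-\kappa y,\ \kappa x+y,\ z)$. For every Lipschitz $J$, the set $\mathcal L(J)$ has lower density at least $1/(1+\kappa^2)$ in large balls. There is an everywhere differentiable $J$, with arbitrarily small gradient, for which the range of $A+\nabla J$ has exactly this density.

The closest earlier work known to us concerns gradients of everywhere differentiable functions. Malý [6] proved that they have a Darboux property. Buczolich [2] constructed a gradient which meets an open set but avoids it at almost every point. Deville and Matheron [3] constructed differentiable functions that solve the eikonal equation almost everywhere. These constructions constrain the gradient outside a null set of *points*. To exclude a set of *loads*, we must control it at every point.

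Our lower bound adapts the contact set argument of Alexandrov, Bakelman and Pucci. The determinant restricted to positive definite matrices plays a related role in Šverák's quasiconvex functions [11]. The upper bound starts from a polyhedral surface resembling the Schwarz lantern. We know of no published estimate for the measure of $\mathcal L(J)$.

Section 2 collects the tools and gives a construction in the plane. Section 3 proves the two matching bounds. Section 4 treats linear operators.

## 2. Definitions and auxiliary results

We denote outer Lebesgue measure by $m$. A *box* is a product of nondegenerate compact intervals. The lower Dini derivative is

$$J^-(u;h)=\liminf_{t\downarrow0}\frac{J(u+th)-J(u)}t,$$

and $J^-\le J^\diamond$.

**Definition 2.1.** A function is *admissible* iff it is Lipschitz and differentiable at every point.

For admissible $J$ we have $\mathcal L(J)=(A+\nabla J)(\mathbb R^n)$. To pass from linear to nonlinear operators, we need estimates of such images that survive small perturbations.

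**Definition 2.2.** For a bounded set $U\subset\mathbb R^n$ and a bounded mapping $X:U\to\mathbb R^n$, put

$$\nu(X,U)=\inf_{\omega>0}\ \sup\big\{m\big((X+r)(U)\big)\ :\ r:\mathbb R^n\to\mathbb R^n\text{ is }\omega\text{-Lipschitz}\big\}.$$

**Remark 2.3.** (i) $\nu(X,\cdot)$ is monotone and finitely subadditive.

(ii) We have $m(X(U))\le\nu(X,U)\le m(\operatorname{cl}X(U))$. For the second inequality, note that $(X+r)(U)$ lies in a translate of the closed $\omega\operatorname{diam}U$-neighbourhood of $X(U)$.

(iii) If $B,L$ are invertible affine mappings, then $\nu(L\circ X\circ B^{-1},B(U))=|\det L|\,\nu(X,U)$.

We recall Alexandrov's theorem and the area formula.

**Lemma 2.4.** (a) ([10, Chapter 13]) *Let $\psi:\mathbb R^n\to\mathbb R$ be convex. For almost every $v$, the set $\partial\psi(v)$ is a singleton, and every selection of $\partial\psi$ is differentiable at $v$, with a symmetric positive semidefinite derivative.*

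(b) ([4, 3.1.8 and 3.2.3]) *If $g:\mathbb R^n\to\mathbb R^n$ is injective on a measurable set $E$ and differentiable at every point of $E$, then $g(E)$ is measurable and $m(g(E))=\int_E|\det Dg|$.*

**Lemma 2.5.** *Let $N$ be a matrix and let $j$ be admissible and periodic, with closed fundamental parallelepiped $\Pi$. Suppose that $\nu(N+\nabla j,\Pi)\le\theta\, m(\Pi)$. Then for every box $D$ and all $\varepsilon,\eta>0$ there is an admissible $J$, compactly supported in $\operatorname{int}D$, such that*

$$|\nabla J|\le\varepsilon,\qquad \nu(N+\nabla J,D)\le\theta\, m(D)+\eta .$$

*Proof.* Choose a box $D'\subset\operatorname{int}D$ with $|\det N|\,m(D\setminus D')<\eta$. Take $\chi\in C_c^\infty(\operatorname{int}D)$ equal to $1$ near $D'$, and put $J(u)=\delta^2\chi(u)j(u/\delta)$. Then $|\nabla J|=O(\delta)$ uniformly.

For small $\delta$, we have $\chi=1$ near every cell of the tiling by $\delta\Pi$ that meets $D'$. By Remark 2.3, these cells contribute at most $\theta\,m(D)$. The image of $D\setminus D'$ lies within $O(\delta)$ of the compact set $N(\operatorname{cl}(D\setminus D'))$. It therefore contributes at most $\eta$ for small $\delta$. $\square$

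The next lemma is the main construction. A periodic perturbation of the saddle $xy$ can remove all but a small fraction of the values of its gradient.

**Lemma 2.6.** *Let $n\ge3$. For every $\eta\in\,]0,1[$ there is an admissible $j:\mathbb R^2\to\mathbb R$, with period $1+\eta$ in $x$ and period $1$ in $y$, with the following property. If*

$$F(x,y)=xy+j(x,y),\qquad Y(x,y,z)=(\nabla F(x,y),z),\quad z\in\mathbb R^{n-2},$$

*and $\Pi=[-\eta,1]\times[-\frac12,\frac12]\times[0,1]^{n-2}$, then $\nu(Y,\Pi)\le c_n\eta$, where $c_n$ depends only on $n$.*

*Proof.* **Step 1. A fan of rays.** Let $K\subset\,]-\frac12,\frac12[$ be compact and nowhere dense, with length greater than $1-\eta$. Put

$$\tau(s)=\sigma\int_0^s\frac{\operatorname{dist}(t,K)}{\sqrt{1/4-t^2}}\,dt,\qquad |s|\le\tfrac12,$$

where $\sigma>0$ is so small that $|\tau|<\frac16$. The function $\tau$ is continuous and strictly increasing. It is $C^1$ in the open interval, $\tau'=0$ on $K$, and $\tau'\to\infty$ at both ends.

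For $x\ge0$ and $y\in\mathbb R$, let $s=s(x,y)$ be the point of $[-\frac12,\frac12]$ at which $\tau(s)+xs$ is closest to $y$. This point is unique, so it depends continuously on $(x,y)$. If $|s|<\frac12$, then $y=\tau(s)+xs$.

Define $G(x,y)=x\,s(x,y)$. Then $G$ is differentiable on the closed half-plane $x\ge 0$, and

$$\nabla G=(\lambda s,\,1-\lambda),\qquad \lambda=\begin{cases}\dfrac{\tau'(s)}{\tau'(s)+x},&\text{if }x>0,\ |s|<\frac12,\\[2mm] 1,&\text{otherwise.}\end{cases}\tag{2}$$

Indeed, for $x>0$ and $|s|<\frac12$ this follows by implicit differentiation. Outside that region and for $x>0$, we have $G=\pm x/2$. The gradients match on the two boundary rays because $\tau'\to\infty$. At a point $(0,y_0)$, the continuity of $s$ gives $G(x,y)=x\,s(0,y_0)+o(x)$ as $(x,y)\to(0,y_0)$, which proves (2) there.

Notice that $\lambda$ takes only the values $0$ and $1$ when $s\in K$. This is the source of the missing values.

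**Step 2. The strip $0\le x\le1$.** Let $[t]_x$ be the projection of $t$ onto $[-x/2,x/2]$. For $k\in\mathbb Z$ and $|y-k|\le\frac12$, put

$$\Phi(x,y)=kx+[y-k]_x\quad(0\le x\le1),\qquad F_0(x,y)=kx+G(x,y-k)\quad(0\le x\le\tfrac23).$$

Since $|\tau|<\frac16$, both formulas for $F_0$ give $(k+\frac12)x$ near the line $y=k+\frac12$. So $F_0$ is differentiable. The function $j_0=F_0-xy$ has period $1$ in $y$ and vanishes for $x=0$. Since $G=[y-\tau(s)]_x$, we have $|F_0-\Phi|\le\max|\tau|$.

The function $\Phi$ is piecewise affine. Its gradient is $(k,1)$ on the triangle $|y-k|<x/2$, and $(k+\frac12,0)$ between this triangle and the next. For $0<x<1$, let $Z(x,y)$ be the convex hull of the gradients of the pieces meeting at $(x,y)$. It is a vertex or an edge of the zigzag line $Z$ through the points $(k,1)$ and $(k+\frac12,0)$.

We claim that if $\sigma\to0$ and $(x_\sigma,y_\sigma)\to(x,y)$ with $\frac13\le x_\sigma\le\frac23$, then all cluster points of $\nabla F_0(x_\sigma,y_\sigma)$ lie in $Z(x,y)$. By periodicity, we may pass to a subsequence and assume $|y_\sigma|\le\frac12$. Then $s(x_\sigma,y_\sigma)\to[y]_x/x$, and (2) gives three cases.

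- If $|y|<x/2$, then $\lambda\to0$, and the limit is $(0,1)$.
- If $|y|>x/2$, the gradient is eventually $(\pm\frac12,0)$.
- If $y=\pm x/2$, the cluster points have the form $(\pm\lambda/2,1-\lambda)$ with $\lambda\in[0,1]$.

This proves the claim.

For $\frac13\le x\le1$, define

$$F_1(x,y)=y-\tfrac{1-x}2-F_0(1-x,y-\tfrac12)=xy-j_0(1-x,y-\tfrac12).$$

Checking the two kinds of triangles shows that the same transformation leaves $\Phi$ unchanged. It acts on gradients by the isometry $(\xi_1,\xi_2)\mapsto(\xi_1+\frac12,1-\xi_2)$. Hence $|F_1-\Phi|\le\max|\tau|$, and the claim also holds for $F_1$.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ near $[0,\frac13]$ and to $0$ near $[\frac23,1]$. Set

$$F=\chi(x)F_0+(1-\chi(x))F_1,\qquad j=F-xy.$$

The sets $Z(x,y)$ are convex, and $\chi'(F_0-F_1)\to0$ uniformly as $\sigma\to0$. Thus on $[\frac13,\frac23]\times[-\frac12,\frac12]$ the gradient $\nabla F$ stays bounded, and its distance to $Z$ tends uniformly to zero. We fix $\sigma$ so small that

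$$\operatorname{cl}\nabla F\big([\tfrac13,\tfrac23]\times[-\tfrac12,\tfrac12]\big)\ \text{ has area less than }\eta. \tag{3}$$

**Step 3. Joining the strips.** On the lines $x=0$ and $x=1$ we have $j=0$, with gradients $(d(y),0)$ and $(d(y-\frac12),0)$ respectively. Here $d$ is the continuous $1$-periodic function given by $d(y)=s(0,y)-y$ for $|y|\le\frac12$. In particular, $|d|\le1$.

Fix a smooth $\beta:\mathbb R\to[0,1]$, supported in $]-1,1[$ and equal to $1$ near $0$. For $0<\rho<\eta/2$ and $-\eta\le x\le0$, put

$$j(x,y)=\beta\Big(\frac x\rho\Big)\int_y^{y+x}d(t)\,dt+\beta\Big(\frac{x+\eta}\rho\Big)\int_y^{y+x+\eta}d(t-\tfrac12)\,dt .$$

This function is $C^1$ and has period $1$ in $y$. Its value and gradient at $x=0$ and at $x=-\eta$ agree with those already defined at $x=0$ and at $x=1$, respectively. So $j$ extends with period $1+\eta$ in $x$ to a differentiable function. Its gradient is bounded, and therefore it is admissible.

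On the added strip, $|j_x|$ is bounded by an absolute constant. By uniform continuity of $d$, we can choose $\rho$ so that $|j_y|\le\eta$ there. Consequently,

$$\nabla F\big([-\eta,0]\times[-\tfrac12,\tfrac12]\big)\subset[-c,c]\times[-2\eta,\eta] \tag{4}$$

with an absolute constant $c$.

**Step 4. The estimate.** Let $P=[0,\frac13]\times[-\frac12,\frac12]$, where $F=G$. By (3), (4) and Remark 2.3(ii), it remains to treat the parts of $\Pi$ over $P$ and over $[\frac23,1]\times[-\frac12,\frac12]$. By symmetry, periodicity and Remark 2.3(iii), the second part contributes at most twice as much as the first.

Let $I_1,I_2,\dots$ be the components of $[\min K,\max K]\setminus K$, with lengths $\ell_i$. Then $\sum\ell_i<\eta$. Put

$$P_i=\{(x,y)\in P:\ x>0,\ s\in I_i,\ \lambda>\eta\},\qquad P_0=P\setminus\bigcup_{i\ge1}P_i .$$

At each point of $P_0$ we have $\lambda=1$, or $\lambda\le\eta$, or $s\notin[\min K,\max K]$. By (2), the set $\nabla G(P_0)$ lies in the union of a segment and three closed triangles, of total area at most $\eta$. Hence $\nu(Y,P_0\times[0,1]^{n-2})\le\eta$.

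For $i\ge1$, the set $\nabla G(P_i)$ lies in the triangle $\Delta_i$ with apex $(0,1)$ and base $I_i\times\{0\}$. On $I_i$ we have $\tau'\le C\ell_i$, with $C$ independent of $i$. On $P_i$ we have $x<\tau'(s)/\eta$ and $y=\tau(s)+xs$. It follows that

$$\operatorname{diam}P_i\le C'\ell_i,$$

where $C'$ depends on $K,\sigma,\eta$ but not on $i$.

Let $r$ be $\omega$-Lipschitz, with $\omega\le\frac12$ and $2\omega C'\le1$. For each nonempty $P_i$, fix $p_i\in P_i$ and put

$$\Psi_i(\xi,z)=(\xi,z)+r(p_i,z).$$

This is a bijection of $\mathbb R^n$, and both $\Psi_i$ and $\Psi_i^{-1}$ are $2$-Lipschitz. For $p\in P_i$,

$$|(Y+r)(p,z)-\Psi_i(\nabla G(p),z)|\le\omega C'\ell_i\le\ell_i/2 .$$

So $(Y+r)(P_i\times[0,1]^{n-2})$ lies in the image under $\Psi_i$ of the closed $\ell_i$-neighbourhood of $\Delta_i\times[0,1]^{n-2}$. Its measure is at most $\ell_i$ times a constant depending only on $n$. Summing over $i$, for this fixed $r$, completes the proof. $\square$

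## 3. Main result

Throughout this section we assume:

- (A1) $A:\mathbb R^n\to\mathbb R^n$ is of class $C^1$.
- (A2) There is $\alpha>0$ such that $\langle Au-Av,u-v\rangle\ge\alpha|u-v|^2$ for all $u,v$.

Then $(DA)_s\ge\alpha I$, and $A$ is a diffeomorphism of $\mathbb R^n$. We begin with the lower bound.

**Proposition 3.1.** *Let $J$ be $\ell$-Lipschitz, let $H$ be symmetric and positive definite, and let $E$ be measurable. Suppose that $(DA)_s\ge H$ on a convex set containing all points within distance $\ell\|H^{-1}\|$ of $E$. Then there is a mapping $v\mapsto u(v)$ with $|H(v-u(v))|\le\ell$ such that*

$$g(v)=Au(v)+H(v-u(v))$$

*takes its values in $\mathcal L(J)$, and $g(E)$ contains a measurable set of measure at least $\det H\cdot m(E)$.*

*Proof.* Let $u(v)$ be a point at which the maximum

$$\psi(v)=\max_u\big\{\langle Hv,u\rangle-\tfrac12\langle Hu,u\rangle-J(u)\big\}$$

is attained. Optimality gives, for $u=u(v)$,

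$$\langle H(u-v),h\rangle+J^-(u;h)\ge0\quad\text{for all }h. \tag{5}$$

Thus $|H(v-u)|\le\ell$, and $u$ solves $(P)$ for the load $g(v)$.

The function $\psi$ is convex, and $Hu(v)\in\partial\psi(v)$. By Lemma 2.4(a), there is a set $E'\subset E$ of full measure at whose points the maximizer is unique and $Du=H^{-1}Q$, with $Q$ symmetric and positive semidefinite. Put $M=H^{-1}(DA(u)-H)H^{-1}$, so that $M_s\ge0$. On $E'$,

$$|\det Dg|=\det H\,|\det(I+MQ)|=\det H\,|\det(I+Q^{1/2}MQ^{1/2})|\ge\det H.$$

The last inequality holds because a matrix whose symmetric part is at least $I$ has all its singular values at least $1$.

Suppose that $v,v'\in E'$ and $g(v)=g(v')$, and write $u=u(v)$, $u'=u(v')$. The monotonicity of $A-H$ gives $\langle H(v-v'),u-u'\rangle\le0$. Adding the inequalities that express the maximality of $u$ and of $u'$ gives the reverse inequality. Both maximality inequalities are therefore equalities, so $u'$ is also a maximizer for $v$. Hence $u=u'$, and then $v=v'$. Lemma 2.4(b) now applies to $E'$. $\square$

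The next two propositions give the upper bound for constant matrices.

**Proposition 3.2.** *Let $n\ge3$ and let $N_s$ be invertible and indefinite. For every box $D$ and all $\varepsilon,\eta>0$ there is an admissible $J$, compactly supported in $\operatorname{int}D$, with $|\nabla J|\le\varepsilon$ and $\nu(N+\nabla J,D)\le\eta$.*

*Proof.* If $N$ is singular, take $J=0$. Otherwise let $M=N^{-1}$. The quadratic form $\langle Mv,v\rangle$ has the same signature as $N_s$. Since $n\ge3$, it is definite on some plane and has the opposite sign at some vector $v$.

That plane contains a vector $v'\ne0$ with $\langle Mv,v'\rangle=\langle Mv',v\rangle$, since this is a single linear condition. On the span of $v$ and $v'$, the bilinear form of $M$ is symmetric and indefinite. So there are vectors $a,b$ with

$$\langle Ma,a\rangle=\langle Mb,b\rangle=0,\qquad\langle Ma,b\rangle=\langle Mb,a\rangle=1 .$$

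Let $w_1,\dots,w_{n-2}$ be a basis of $\{a,b\}^\perp$. Define the linear isomorphisms

$$B(x,y,z)=xMb+yMa+\sum z_iw_i,\qquad L(\xi_1,\xi_2,z)=\xi_1a+\xi_2b+\sum z_iNw_i .$$

They satisfy $|\det L|=|\det N|\,|\det B|$.

Take $j,Y,\Pi$ from Lemma 2.6 with a parameter $\eta'$, and put $\tilde j(u)=j(\langle a,u\rangle,\langle b,u\rangle)$. This function is periodic with cell $B(\Pi)$. At $u=B(x,y,z)$ we have $\langle a,u\rangle=x$ and $\langle b,u\rangle=y$, so

$$Nu+\nabla\tilde j(u)=(y+j_x)a+(x+j_y)b+\sum z_iNw_i=LY(x,y,z).$$

By Remark 2.3(iii) and $m(\Pi)\ge1$,

$$\nu(N+\nabla\tilde j,B(\Pi))\le c_n\eta'\,|\det N|\,m(B(\Pi)).$$

Choose $\eta'$ small and apply Lemma 2.5. $\square$

**Proposition 3.3.** *Let $n\ge3$ and let $N_s$ be positive definite. For every box $D$ and all $\varepsilon,\eta>0$ there is an admissible $J$, compactly supported in $\operatorname{int}D$, with $|\nabla J|\le\varepsilon$ and*

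$$\nu(N+\nabla J,D)\le\det N_s\cdot m(D)+\eta .$$

*Proof.* It suffices to satisfy the hypothesis of Lemma 2.5 for each $\theta>\det N_s$. Write $N=R(I+S)R$, where $R=N_s^{1/2}$ and $S$ is skew-symmetric. For every admissible $j$,

$$N+\nabla(j\circ R)=R\circ(I+S+\nabla j)\circ R. \tag{6}$$

This change of variables multiplies the ratio $\nu/m$ of a cell by $\det N_s$. So we may assume that $N=I+S$.

For small $t>0$, put $d_1=t$ and $d_i=-t$ for $i\ge2$. Let $h_i$ be the $1$-periodic step function with

$$h_i=\frac{1-(1-t)d_i}{t}\ \text{ on }]0,t[,\qquad h_i=d_i\ \text{ on }]t,1[ .$$

Its mean is $1$, so there is a periodic $C^{1,1}$ function $\psi_i$ with $\psi_i''=h_i-1$. Put $j_*(u)=\sum\psi_i(u_i)$. The unit cube splits into $2^n$ boxes, and on each of them $N+\nabla j_*$ is affine, with matrix $S+\operatorname{diag}(h_1,\dots,h_n)$.

We always have $h_1>0$, and no $h_i$ vanishes. Hence the symmetric part of this matrix is invertible and indefinite, except on the two boxes

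$$D_1=[0,t]^n,\qquad D_2=[t,1]\times[0,t]^{n-1}.$$

The measure of the image of a box is the absolute value of the determinant obtained by multiplying each column by the corresponding side length. As $t\to0$, these columns tend to $e_1,\dots,e_n$ for $D_1$, and to $Se_1,e_2,\dots,e_n$ for $D_2$. Since $S_{11}=0$, we get

$$m\big((N+\nabla j_*)(D_1)\big)+m\big((N+\nabla j_*)(D_2)\big)\longrightarrow1 . \tag{7}$$

Fix $t$ so that this sum is less than $\theta$. On each of the other boxes, add to $j_*$ a function given by Proposition 3.2, making the contribution of that box sufficiently small. Extend these corrections periodically. The resulting admissible function $j$ satisfies $\nu(N+\nabla j,[0,1]^n)\le\theta$. $\square$

**Theorem 3.4.** *Suppose that (A1) and (A2) hold. Let $W\subset\mathbb R^n$ be bounded and open, let $\mu(W)$ be given by (1), and let $\eta>0$.*

(a) *There is $\varepsilon>0$ such that $m(\mathcal L(J)\cap W)\ge\mu(W)-\eta$ for every $\varepsilon$-Lipschitz $J$.*

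(b) *If $n\ge3$, then for every $\varepsilon>0$ there is an everywhere differentiable $J$ with compact support, such that $|\nabla J|\le\varepsilon$ and $m(\mathcal L(J)\cap W)\le\mu(W)+\eta$.*

*Consequently, for $n\ge3$,*

$$\lim_{\varepsilon\downarrow0}\ \inf_{\operatorname{Lip}J\le\varepsilon}m(\mathcal L(J)\cap W)=\int_{A^{-1}(W)}\det(DA(u))_s\,du .$$

*Proof.* The set $\Omega=A^{-1}(W)$ is bounded and open.

(a) By continuity of $DA$, we can choose finitely many disjoint closed cubes $Q_k\subset\Omega$, compact sets $E_k\subset\operatorname{int}Q_k$, and symmetric positive definite matrices $H_k$ such that

$$H_k\le(DA)_s\ \text{ on }Q_k,\qquad\sum_k\det H_k\cdot m(E_k)\ge\mu(W)-\eta .$$

For small $\varepsilon$, Proposition 3.1 applies to each pair $(H_k,E_k)$ and to every $\varepsilon$-Lipschitz $J$. As $\varepsilon\to0$, the corresponding mappings $g_k$ converge to $A$ on $E_k$, uniformly in the point and in $J$. Thus for small $\varepsilon$ the sets $g_k(E_k)$ lie in the disjoint open sets $A(\operatorname{int}Q_k)\subset W$. Adding the estimates proves (a).

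(b) Choose a finite union $D\subset\Omega$ of closed cubes of a common grid with $m(W\setminus A(D))<\eta/2$, and let $\gamma>0$. For each $N\in DA(D)$, Proposition 3.3 gives an admissible $j_N$, compactly supported in $]0,1[^n$, and a number $\omega_N>0$ such that

$$m\big((N+r+\nabla j_N)([0,1]^n)\big)\le\det N_s+\gamma \tag{8}$$

for every $\omega_N$-Lipschitz $r$. Decrease $\omega_N$ so that $\|N'-N\|\le\omega_N$ implies $|\det N'_s-\det N_s|\le\gamma$.

Finitely many of the open balls with centre $N$ and radius $\omega_N$ cover the compact set $DA(D)$. Subdivide $D$ into cubes $Q=u_Q+\delta[0,1]^n$. For small $\delta$, each set $DA(Q)$ lies in one of these balls. With $N$ the centre of that ball, put

$$J(u)=\delta^2j_N\Big(\frac{u-u_Q}\delta\Big)\quad\text{for }u\in Q,$$

and let $J=0$ outside $D$. Then $J$ is admissible. Only finitely many functions $j_N$ occur, so $|\nabla J|\le\varepsilon$ for small $\delta$.

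The mapping $r(w)=\delta^{-1}(A(u_Q+\delta w)-Au_Q)-Nw$ is $\omega_N$-Lipschitz on the unit cube. Composing it with the projection onto the cube extends it to $\mathbb R^n$ with the same constant. By (8),

$$m\big((A+\nabla J)(Q)\big)\le\delta^n(\det N_s+\gamma)\le\int_Q\big(\det(DA)_s+2\gamma\big).$$

Since $\mathcal L(J)\cap W\subset(W\setminus A(D))\cup(A+\nabla J)(D)$, we obtain

$$m(\mathcal L(J)\cap W)\le\eta/2+\mu(W)+2\gamma\,m(D).$$

Taking $\gamma$ small proves (b). $\square$

**Corollary 3.5.** *Under (A1) and (A2), with $n\ge3$, the following are equivalent:*

(i) *$A$ is a gradient.*

(ii) *For every Lipschitz $J$, problem $(P)$ is solvable for every load.*

(iii) *For every admissible $J$ with compact support, problem $(P)$ is solvable for almost every load.*

*Proof.* If $A=\nabla a$, then $a+J-\langle f,\cdot\rangle$ is coercive, and any of its minimizers solves $(P)$. So (i) implies (ii), which implies (iii).

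For $N=R(I+S)R$ as in (6), we have $\det N=\det N_s\prod_k(1+\kappa_k^2)$, where $\pm i\kappa_k$ are the nonzero eigenvalues of $S$. This gives the Ostrowski–Taussky inequality $\det N_s\le\det N$ (see [9]), with equality only for symmetric $N$. If (i) fails, then $DA$ is nonsymmetric on a nonempty open set, so $\mu(W)<m(W)$ for some ball $W$. By Theorem 3.4(b), statement (iii) fails. $\square$

**Remark 3.6.** (i) The solutions found in (5) satisfy the inequality with $J^-$, and our examples are differentiable. So Theorem 3.4, Corollary 3.5 and Theorem 4.1 below hold for every directional derivative lying between $J^-$ and $J^\diamond$.

(ii) By Corollary 3.5, Clarke's derivative in [5, Theorem 4.1] cannot be replaced by any of these derivatives, even if a null set of loads is discarded.

(iii) The lower bounds hold in every dimension. Proposition 3.2 uses $n\ge3$, and we make no claim of sharpness for $n=2$.

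## 4. Hemivariational inequalities governed by a linear operator

In this section $A$ is an $n\times n$ matrix with $A_s$ positive definite, and $B_\rho$ is the ball of radius $\rho$ centred at the origin.

**Theorem 4.1.** (a) *For every Lipschitz $J$,*

$$\liminf_{\rho\to\infty}\frac{m(\mathcal L(J)\cap B_\rho)}{m(B_\rho)}\ge\frac{\det A_s}{\det A}.$$

(b) *If $n\ge3$ and $\varepsilon>0$, there is an everywhere differentiable $J$ with $|\nabla J|\le\varepsilon$ such that*

$$\lim_{\rho\to\infty}\frac{m(\mathcal L(J)\cap B_\rho)}{m(B_\rho)}=\frac{\det A_s}{\det A}.$$

(c) *If $n\ge3$ and $A$ is not symmetric, then for every bounded set $W$ and every $\eta>0$ there is an admissible $J$ with $m(\mathcal L(J)\cap W)<\eta$.*

*Proof.* (a) Let $J$ be $\ell$-Lipschitz. Apply Proposition 3.1 with $H=A_s$ and $E=A^{-1}(B_\rho)$. We have

$$|g(v)-Av|=|(A-A_s)(u(v)-v)|\le c:=\ell\,\|A-A_s\|\,\|A_s^{-1}\|.$$

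Therefore $m(\mathcal L(J)\cap B_{\rho+c})\ge m(B_\rho)\det A_s/\det A$, which gives (a).

(b) Enumerate the closed unit cubes of the integer grid as $Q_1,Q_2,\dots$. Apply Proposition 3.3 on $Q_k$ with $\eta=2^{-k}$, and let $J$ be the sum of the resulting functions. The sum is locally finite and the supports are disjoint, so $J$ is admissible and $|\nabla J|\le\varepsilon$.

Only the cubes meeting $A^{-1}(B_{\rho+\varepsilon})$ can contain solutions for loads in $B_\rho$. Their number is $m(B_\rho)/\det A+O(\rho^{n-1})$. Hence

$$m(\mathcal L(J)\cap B_\rho)\le\frac{\det A_s}{\det A}\,m(B_\rho)+O(\rho^{n-1}).$$

Together with (a), this proves (b).

(c) By (6), we may assume $A=I+S$ with $S\ne0$ skew-symmetric, so that $\det A>1$. Take $j_*$ from the proof of Proposition 3.3, with $t$ so small that the sum in (7) is less than $\det A$. The set

$$\Gamma=(A+\nabla j_*)\big((D_1\cup D_2)+\mathbb Z^n\big)$$

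is closed and invariant under the lattice $A\mathbb Z^n$. Its measure in a fundamental cell is less than $\det A$, the measure of that cell. So there is a ball $U$ disjoint from $\Gamma$.

Choose $u_0\in\mathbb R^n$ and $\lambda>0$ with $W\subset Au_0+\lambda U$. Enumerate all the remaining boxes of the periodic subdivision. On the $k$-th of them, add to $j_*$ a correction from Proposition 3.2 with gradient bounded by $1$, so that the image of this box has measure at most $2^{-k-1}\lambda^{-n}\eta$. We obtain an admissible $j$ with $m(\mathcal L(j)\cap U)<\lambda^{-n}\eta$.

Finally, put $J(u)=\lambda^2j((u-u_0)/\lambda)$. Then $\mathcal L(J)=Au_0+\lambda\mathcal L(j)$, and (c) follows. $\square$

**Remark 4.2.** Part (c) shows that the smallness condition in Theorem 3.4(a) cannot be omitted. Without it, the equation $Au+\nabla J(u)=f$ may be unsolvable for all but an arbitrarily small fraction of the loads in any prescribed ball, although $(HVI)$ is solvable for all of them.
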